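# Optimal Approximation Schemes for Exemplar Selection with Low-rank Similarity Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Exemplar selection asks for $k$ of $n$ data-points that maximize the total similarity of the data to its nearest exemplars. For general similarities the greedy ratio $1-1/e$ cannot be improved unless P = NP. We determine what is achievable when the similarity matrix is nonnegative and has fixed rank $d\ge3$. For every $k$, a $(1-\epsilon)$-approximation can be computed in time $O(n)+2^{\tilde O(\epsilon^{-\gamma_d})}$, where $\gamma_3=1/3$ and $\gamma_d=(d-2)/2$ for $d\ge4$. Under the Exponential Time Hypothesis each of these exponents is optimal, even for inner products of nonnegative feature vectors. Hence the best polynomial-time ratio at rank $d$ is $1-(\log n)^{-1/\gamma_d+o(1)}$, and it is attained in linear time. The algorithm rests on an approximate separator theorem for maxima of affine functions. The lower bound embeds arbitrary sparse graphs in low-rank matrices by routing their edges with gradients of convex functions.

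## 1 Introduction

Summarizing a data-set by a few of its own members is a basic step in clustering, compression and training-set selection. The usual objective credits each data-point with its similarity to the best chosen exemplar. It is monotone and submodular, so the greedy algorithm attains a $1-1/e$ fraction of the optimum [22], and a sampled variant loses little more [20]. For arbitrary similarities any better constant is NP-hard [11].

Similarity matrices met in practice often have low rank. Malioutov, Kumar and Yen [15] point to inner products, squared Euclidean distances and Bregman divergences, and they use the factorization to accelerate greedy selection. They also argue that low rank should improve the *quality* of the solution, because it restricts the sign patterns of the columns. Their analysis of this effect treats rank two under a randomness assumption, and their worst-case guarantee stays below $1-1/e$. This leaves open how much low rank is worth.

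We answer this question for every fixed rank. Ranks one and two reduce to dynamic programming on a line, so let $d\ge3$ and define

$$\gamma_3=\frac13,\qquad \gamma_d=\frac{d-2}{2}\quad(d\ge4).\tag{1}$$

We give a deterministic $(1-\epsilon)$-approximation with running time $O(n)+2^{O(\epsilon^{-\gamma_d}\log^3(1/\epsilon))}$, whatever the number of exemplars. We then show that no smaller exponent is possible under the Exponential Time Hypothesis (ETH), even with an arbitrary polynomial dependence on $n$.

The closest earlier upper bound comes from polytope approximation [6, 10] and $\epsilon$-kernels [1], which are also used in regret minimization [2]. These results show that $O(\epsilon^{-(d-1)/2})$ exemplars always suffice, so exhaustive search gives the exponent $(d-1)/2$. For related coverage problems there are schemes exponential in $k$ [3], and a local search scheme for halfspaces in $\mathbb R^3$ [7]; see [5] for recent work. Exact low-dimensional clustering is known to be hard [8], but that does not determine the dependence on $\epsilon$. Lower bounds for geometric approximation schemes usually lay out an instance in a grid [14, 16]. In our setting this method leads to the exponent $(d-2)/3$.

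For $d\ge4$ the truth lies strictly between these two exponents, and each side needs a new idea. For the algorithm, the obstacle is that the regions served by the exemplars may all touch each other, so there are no small separators. We show that after a loss of $\epsilon$ there always are. For the lower bound, the obstacle is that wires in a grid are long, which dilutes the gap. We obtain wires of polylogarithmic length by repeatedly stretching, cutting and stacking a point set, and we realize the entire process with one additional coordinate.

Section 2 puts the problem in a geometric form. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds, and also locates the rank at which the greedy ratio becomes optimal again.

## 2 Background: low rank and upper envelopes

The input is a budget $k\ge1$ and a factorization $S=UV^T$, where $U,V\in\mathbb Q^{n\times d}$ and all entries of $S$ are nonnegative. The factors may have entries of either sign. We want to approximate

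$$\mathrm{OPT}=\max_{1\le|A|\le k}f(A),\qquad f(A)=\sum_i\max_{j\in A}S_{ij}.\tag{2}$$

Upper bounds count arithmetic operations, including rounding, on numbers of polynomial length. Except in Proposition 5.6, $d$ is fixed and implicit constants may depend on it. We assume that $\epsilon$ is below a small constant and write $L=\lceil\log_2(1/\epsilon)\rceil$.

For a family $A$ of affine functions $\ell_j$, its *envelope* is $\phi_A=\max_{j\in A}\ell_j$, with $\phi_\varnothing=-\infty$.

**Lemma 2.1.** *If $S\ne0$, then in time $O(n)$ we can rescale $S$ and write $S_{ij}=w_i\ell_j(x_i)$, where $w_i\ge0$, $\sum_iw_i=1$, $x_i\in[0,1]^{d-1}$, each $\ell_j$ is affine with coefficients in $[-1,1]$, and $\mathrm{OPT}\ge1/(d2^d)$.*

*Proof.* Gaussian elimination with partial pivoting on $V$ finds indices $b_1,\dots,b_d$ and expresses each row of $V$ as $v_j=\sum_t\lambda_{jt}v_{b_t}$, with $|\lambda_{jt}|\le2^{d-1}$. If there are fewer than $d$ pivots, repeat one with coefficient zero.

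Put $w_i=\sum_tS_{ib_t}$, so that $\sum_iw_i\le d\cdot\mathrm{OPT}$. Rows with $w_i=0$ vanish and can be dropped. For the others, the numbers $x_{it}=S_{ib_t}/w_i$ are nonnegative and sum to one, and $S_{ij}=w_i\sum_t\lambda_{jt}x_{it}$. Eliminating $x_{id}$ leaves an affine function with coefficients at most $2^d$ in absolute value. Divide the functions by $2^d$ and the weights by their sum. □

Thus $f(A)=\sum_iw_i\phi_A(x_i)$, and it suffices to achieve *additive* error $O(\epsilon)$. Round all coordinates and coefficients toward zero to multiples of $\epsilon$. Merge equal points, adding their weights, and keep one copy of each function. This takes time $O(n+\epsilon^{-d})$ and changes every $f(A)$ by $O(\epsilon)$. The *reduced instance* has at most $M=O(\epsilon^{-d})$ points and functions, and we may assume $k\le M$.

We will use the following form of the theorem of Dudley [10] and of Bronshtein and Ivanov [6].

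**Lemma 2.2.** *Let $B$ be a finite nonempty family of affine functions on $\mathbb R^m$ with gradients in $[-1,1]^m$, and let $0<\delta\le1$. Some $B'\subseteq B$ of size $O(\delta^{-m/2})$ satisfies $\phi_{B'}\ge\phi_B-\delta$ on $[0,1]^m$.*

*Proof.* For each $x$ choose a maximizer $j(x)\in B$, with gradient $p(x)$. Divide $[-1,2]^m$ into $O(\delta^{-m/2})$ boxes of diameter at most $\sqrt\delta$. For each box that contains a point of the form $x'+p(x')$, keep one such $j(x')$. If $x+p(x)$ lies in the same box, then

$$\phi_B(x)-\ell_{j(x')}(x)\le\langle p(x)-p(x'),x-x'\rangle\le\tfrac14\|x+p(x)-x'-p(x')\|^2\le\delta .$$

The first inequality follows by adding the nonnegative quantity $\phi_B(x')-\ell_{j(x)}(x')$. □

## 3 Exemplar selection with trees of small width

Lemma 2.2 with $m=d-1$ gives the exhaustive search mentioned in the introduction. To do better, we look for solutions in which each point depends on only a small part of the exemplars.

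### 3.1 Tree solutions

Let $\mathcal T$ be a family of subsets of the points, called *tests*. A *tree solution* is a binary tree in which every node stores a set of exemplars and every internal node has a test. A point starts at the root and goes left exactly when it belongs to the test. It is served by the best exemplar stored along its path.

The *value* of the tree is the weighted sum of the similarities obtained in this way. Its *width* is the largest number of exemplars stored at one node. Its *size* is the total number stored, counting repetitions. If the size is at most $k$, the union of the stored sets is feasible for (2), and its objective is at least the value of the tree.

### 3.2 The algorithm

Once the choices at a node are fixed, its two subtrees can be optimized separately. Algorithm 1 uses this to find the best tree of width at most $W$, depth at most $H$ and size at most $k$. It takes time

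$$\big(M^W|\mathcal T|\big)^{O(H)}.\tag{3}$$

**Algorithm 1** Tree search on the reduced instance

```
BEST(points I, inherited exemplars B0, budget b, depth h):
  for each set B of at most min(W, b) exemplars do
     consider the leaf storing B, which serves I from B0 ∪ B
     if h > 0, for each test J and each b1 + b2 = b − |B| do
        consider the node storing B, with test J and subtrees
           BEST(I ∩ J, B0 ∪ B, b1, h−1) and BEST(I \ J, B0 ∪ B, b2, h−1)
  return the tree of largest value

Output the exemplars stored in BEST(all points, ∅, k, H).
```

We take $H=O(L)$ and $W=O(\epsilon^{-\gamma_d}L)$. For $d\ge4$, the tests are thresholds on the first coordinate. For $d=3$, they are unions of $O(W)$ intersections of three closed halfplanes. Halfplanes cut out $O(M^2)$ subsets of $M$ points, so in both cases the tests can be listed in time $M^{O(W)}$.

## 4 Theoretical analysis

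We now show that some tree with these parameters has value $\mathrm{OPT}-O(\epsilon)$. We first give a construction that works in every rank, and then improve it in rank three.

### 4.1 Approximation guarantee for arbitrary rank

Fix a solution $A$. The *cell* of $j\in A$ is the convex set
$$C_j=\{x\in[0,1]^{d-1}:\ell_j(x)=\phi_A(x)\}.$$
Discard empty cells, and let $[a_j,b_j]$ be the projection of $C_j$ on the first axis.

The key fact is that the cells cut centrally by one hyperplane can be thinned out at the cost of a problem in one dimension fewer. The guarantee then holds on the whole of each cell, however far it extends from the hyperplane.

**Lemma 4.1.** *Let $B\subseteq A$, and suppose that $c$ lies in the middle third of $[a_j,b_j]$ for every $j\in B$. Then some $B'\subseteq B$ of size $O(\epsilon^{-(d-2)/2})$ satisfies $\phi_{B'}\ge\phi_A-4d\epsilon$ on $\bigcup_{j\in B}C_j$.*

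*Proof.* Obtain $B'$ by applying Lemma 2.2, with $\delta=\epsilon$, on the slice $x_1=c$.

Fix $j\in B$ and let $\bar z$ be the centroid of $C_j$. The number $c+(c-\bar z_1)/3$ lies in $[a_j,b_j]$, so it is the first coordinate of some $y\in C_j$. The point $z=\frac14\bar z+\frac34y$ lies in $C_j$ and in the slice. Hence there is $j'\in B'$ such that $g=\ell_j-\ell_{j'}$ has $g(z)\le\epsilon$.

Since $j'\in A$, the affine function $g$ is nonnegative on $C_j$. Therefore $g(\bar z)\le4\epsilon$. The cell has dimension at most $d-1$, so Minkowski's centroid inequality shows that $\bar z-(x-\bar z)/(d-1)\in C_j$ for every $x\in C_j$. Nonnegativity of $g$ at this point gives $g(x)\le d\,g(\bar z)\le4d\epsilon$. □

**Lemma 4.2.** *For every nonempty $A$ there is a tree solution with threshold tests, size at most $|A|$, depth $L$ and width $O(\epsilon^{-(d-2)/2}L)$ that serves each point $x$ with similarity at least $\phi_A(x)-4d\epsilon$.*

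*Proof.* Use the tree of dyadic subintervals of $[0,1]$, down to length $2^{-L}\le\epsilon$. A point goes left if its first coordinate is at most the midpoint of the current interval.

Send each exemplar $j$ down from the root. It stops when $[a_j,b_j]$ contains the current midpoint or when it reaches a leaf. Otherwise it enters the child containing $[a_j,b_j]$. Every point of $C_j$ visits the node at which $j$ stops.

Consider the exemplars stopping at a node with midpoint $c$. Those with $b_j-a_j\le\epsilon$ form one group, whose cells lie within distance $\epsilon$ of the slice $x_1=c$. Apply Lemma 2.2 to this group on that slice. All functions are 1-Lipschitz in $x_1$, so the error on these cells is at most $3\epsilon$.

Each remaining interval contains $c$ and has length in $(\lambda/2,\lambda]$, for one of $O(L)$ dyadic values $\lambda$. Its middle third therefore contains one of the thirteen points $c+i\lambda/6$ with $|i|\le6$. Group the exemplars by such a point, and apply Lemma 4.1 to each of the $O(L)$ groups.

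Store at the node all exemplars retained from its groups. This gives the stated width and error. The groups at all nodes are disjoint subsets of $A$, so the size is at most $|A|$. □

### 4.2 Approximation guarantee for rank three

In rank three the cells lie in a square, and planarity helps. The next lemma follows the sampled separators of Mustafa, Raman and Ray [21]. For $r=|B|$ it is a Voronoi separator of the kind used by Marx and Pilipczuk [17].

We use two known results.

* A finite set in $\mathbb R^3$ has a subset of size $O(r)$ that meets every halfspace containing at least a $1/r$ fraction of the set [18].
* A 2-connected plane graph with $r$ weighted vertices and faces of bounded length has a simple cycle of length $O(\sqrt r)$ with at most two thirds of the weight strictly on either side [19].

**Lemma 4.3.** *Let $B$ be a family of affine functions on $\mathbb R^2$, no four of whose graphs share a point, and let $1\le r\le|B|$. There are a closed simple polygon $P$ with $O(\sqrt r)$ vertices and disjoint sets $X,B_1,B_2\subseteq B$ with*
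$$|X|=O(|B|/\sqrt r),\qquad |B_1|,|B_2|\le2|B|/3,$$
*such that the following holds. If $x\in[0,1]^2$ and $j$ attains $\phi_B(x)$, then $j\in X\cup B_1$ when $x\in P$, and $j\in X\cup B_2$ otherwise.*

*Proof.* The first result, applied to the coefficient vectors, gives $B_0\subseteq B$ of size $O(r)$ such that at most $|B|/r$ functions exceed $\phi_{B_0}$ at any point. So each point lies in at most $|B|/r+3\le4|B|/r$ of the convex sets
$$K_j=\{x\in[0,1]^2:\ell_j(x)\ge\phi_{B_0}(x)\}.$$

Triangulate the cells of $B_0$ by diagonals. Add one vertex beyond each side of the square and join it to all vertices on that side. The resulting plane graph is 2-connected, has $O(r)$ vertices, and has faces of length at most eight.

The function $\ell_j-\phi_{B_0}$ is affine on each triangle in the square. Hence, if $K_j$ meets such a triangle or any edge of the graph, it contains one of its vertices. For each nonempty $K_j$, put unit weight on a vertex in it. Let $P$ be bounded by a separating cycle for these weights.

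Let $X$ index the sets $K_j$ that meet the cycle. Each contains a vertex of the cycle, so $|X|=O(|B|/\sqrt r)$. Every other nonempty $K_j$ lies strictly inside or strictly outside, together with its weight. These form $B_1$ and $B_2$. Finally, if $j$ attains $\phi_B(x)$, then $x\in K_j$. □

**Lemma 4.4.** *For $d=3$ and every nonempty $A$, there is a tree solution with the tests of Section 3.2, size at most $|A|$, depth $O(L)$, width $O(\epsilon^{-1/3}L)$ and value at least $f(A)-O(\epsilon)$.*

*Proof.* Perturb the constant terms by less than $\epsilon$ so that no four graphs share a point. This changes the value of any tree by at most $\epsilon$. Put $R=\lceil\epsilon^{-2/3}L^2\rceil$.

Each node receives an active set $B$, starting with $A$ at the root. It is a leaf if $B$ is empty. Otherwise apply Lemma 4.3 with $r=\min(|B|,R)$, and use membership in $P$ as the test. This is allowed because $P$ is a union of $O(\sqrt R)$ triangles.

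* If $|B|\le R$, store $X$ and pass $B_1$ and $B_2$ to the children.
* If $|B|>R$, store nothing and pass on $B_1\cup X$ and $B_2\cup X$.

Along the path of any point, its best exemplar stays active until it is stored. So the value is $f(A)$. The width is $O(\sqrt R)$. Each active set is at most $3/4$ the size of its parent's, so the depth is $O(L)$.

If $|A|\le R$, nothing is duplicated and we are done. In general, each level multiplies the total number of stored and active exemplars by at most $1+O(R^{-1/2})$. The size is thus at most $(1+C\epsilon^{1/3})|A|$ for a constant $C$.

For $|A|>R$ it therefore suffices to delete $s=\lceil C\epsilon^{1/3}|A|\rceil$ exemplars before building the tree. Lemma 2.2 gives $A'\subseteq A$ with $|A'|\le|A|/2$ and $\phi_{A'}\ge\phi_A-O(1/|A|)$. Delete $s$ uniformly random members of $A\setminus A'$. A point loses its best exemplar with probability at most $2s/|A|=O(\epsilon^{1/3})$, and its similarity then drops by $O(1/|A|)$. The expected loss is $O(\epsilon^{1/3}/R)=O(\epsilon)$, so some choice of deletions loses no more. □

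Apply Lemma 4.2 or 4.4 to an optimal solution, substitute the parameters in (3), and rescale $\epsilon$ by a constant. This proves our upper bound.

**Theorem 4.5.** *For every fixed $d\ge3$ and every $k$, a set $A$ with $|A|\le k$ and $f(A)\ge(1-\epsilon)\mathrm{OPT}$ can be found deterministically in time*
$$O(n)+2^{O(\epsilon^{-\gamma_d}\log^3(1/\epsilon))}.$$

## 5 Lower bounds

### 5.1 From vertex cover to inner products

Let $\tau(G)$ be the minimum size of a vertex cover of $G$. Two standard operations increase $\tau$ by exactly one. The first subdivides an edge twice. The second *splits* a vertex, replacing it by a path of two edges and distributing its old edges between the two ends.

ETH asserts that 3-SAT requires exponential time. The sparsification lemma [13], the quasi-linear PCP theorem [9] and the linear-size reductions of [23], followed by splitting vertices, give the following consequence.

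**Gap problem.** There is a constant $c>0$ such that, under ETH, no algorithm with running time $2^{O(N^{1-\eta})}$, $\eta>0$, distinguishes $\tau(G)\le\kappa$ from $\tau(G)\ge\kappa+cN$. Here the input is an integer $\kappa$ and an $N$-vertex graph $G$ of maximum degree three.

A *realization* of a graph $G'=(V',E')$ in rank $d$ with *scale* $Z\ge1$ assigns a point $x_e\in\mathbb Q^{d-1}$ to each edge and a rational function $\ell_j(x)=\langle p_j,x\rangle-c_j$ to each vertex, such that:

* $\|x_e\|^2$, $\|p_j\|^2$ and $|c_j|$ are at most $Z$;
* at $x_e$ the two ends of $e$ take the same value, and all other vertices take values smaller by at least $1/64$.

**Lemma 5.1.** *Suppose that from $G$ we can compute in polynomial time a graph $G'$, the number $\tau(G')-\tau(G)$, and a realization of $G'$ in rank $d$ with scale $Z\le N^{O(1)}$. Then the gap problem reduces in polynomial time to $(1-\epsilon)$-approximating (2), with*
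$$\epsilon=\Theta\Big(\frac{N}{Z|E'|}\Big),\tag{4}$$
*for the matrix of inner products of a set of nonnegative vectors in $\mathbb Q^d$.*

*Proof.* Let $k=\kappa+\tau(G')-\tau(G)$ and $b=\lceil\sqrt Z\rceil\mathbf 1$. For a large constant $C$, the vectors
$$u_e=(x_e+b,\ 1),\qquad v_j=(p_j+b,\ CZ-c_j-\langle p_j,b\rangle)$$
are nonnegative. Their inner product is $O(Z)$, and it equals $\ell_j(x_e)$ plus a term depending only on $e$.

Put $F=\sum_e\max_j\langle u_e,v_j\rangle=O(Z|E'|)$. If $\tau(G')\le k$, then $k$ of the vectors $v_j$ attain $F$. If $\tau(G')\ge k+cN$, any $k$ vertices miss at least $cN$ edges, and so attain at most $F-cN/64$.

Take as the data-set all $v_j$ together with $Q^2$ copies of each $u_e/Q$. For any set $A$ of these data-points,
$$f(A)/Q=\sum_e\max_{v_j\in A}\langle u_e,v_j\rangle+O\big(Z^2(|V'|+|E'|)/Q\big),$$
where an empty maximum is zero. A polynomially large integer $Q$ makes the error at most one. The two cases are then separated by a relative gap $\Omega(N/F)$. □

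### 5.2 Rank three

In rank three a grid layout is enough, as in the planar lower bounds of Marx [16].

**Lemma 5.2.** *For $d=3$, the hypothesis of Lemma 5.1 holds with $Z=O(N^2)$ and $|E'|=O(N^2)$.*

*Proof.* Draw $G$ along an $O(N)\times O(N)$ grid, allowing transversal crossings. Replace each crossing by the planar gadget of [12], which increases $\tau$ by exactly 13. Split the vertices of the gadget to make it subcubic, keeping it planar. It is then a fixed plane graph, so after refining the grid by a constant factor the whole graph is drawn along the grid without crossings.

Magnify the drawing by four and make every lattice point on it a vertex, with one exception on each edge. There we omit the midpoint of one magnified unit segment. Each edge becomes a path of odd length, so the change in $\tau$ is known.

Let $q_j$ be the position of vertex $j$, let $x_e$ be the midpoint of $e$, and put $\ell_j(x)=\|x\|^2-\|x-q_j\|^2$. For an edge of length one, the ends have squared distance $1/4$ from $x_e$, and other vertices at least $5/4$. For an edge of length two, these numbers are $1$ and $4$. □

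Here (4) gives $\epsilon=\Omega(N^{-3})$. One factor of $N$ is lost to the length of the wires. We next show that this loss disappears from rank four on.

### 5.3 Routing with gradient maps

Let $m=d-2\ge2$, let $\rho\ge2$ be a power of two, and let
$$\Gamma=\{0,\dots,2\rho-1\}\times\{0,\dots,\rho-1\}^{m-1}.$$
All points in this subsection lie in $\mathbb Q^m$ and have norm $O(\rho)$.

Suppose some pairs between two point sets $Y$ and $Y'$ are declared incident. A *link* for this relation consists of potentials $\alpha$ on $Y$ and $\beta$ on $Y'$, of size $O(\rho^2)$, such that

$$\alpha(y)+\beta(y')-\langle y,y'\rangle\quad\begin{cases}=0&\text{for incident pairs,}\\ \ge1/64&\text{for all other pairs.}\end{cases}\tag{5}$$

A *configuration* is a labelled family $(y_a)$ of points at pairwise distance at least $1/4$. A *move* from $(y_a)$ to $(y'_a)$ is a link whose incident pairs are those with equal labels. By symmetry, the reverse of a move is a move.

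Given a function $\psi$, take $\alpha(y_a)=\psi(y_a)$ and $\beta(y'_b)=\langle y_b,y'_b\rangle-\psi(y_b)$. The left side of (5) becomes
$$\psi(y_a)-\psi(y_b)-\langle y'_b,\,y_a-y_b\rangle .$$
This vanishes for $a=b$. It is at least $\frac14\|y_a-y_b\|^2\ge1/64$ for $a\ne b$ in each of two cases:

**(a)** $\psi(y)-\frac14\|y\|^2$ is convex, and $y'_a=\nabla\psi(y_a)$ for all $a$.

**(b)** $\psi(y)=\frac12\|y\|^2$, and $\|y'_a-y_a\|\le1/16$ for all $a$.

By (b), a simultaneous straight-line motion takes $O(1)$ moves if each point travels distance $O(1)$ and the points stay $1/4$ apart. We call this a *slide*.

**Lemma 5.3.** *Every permutation of $\Gamma$ can be carried out by $O(\log^2\rho)$ moves, computable in polynomial time.*

*Proof.* We implement the two operations of a shuffle-exchange network [24]. The shuffle is a discrete baker's map.

*Exchange.* Select any collection of pairs $\{y,y+e_1\}$ with $y_1$ even. Slide the first point of each selected pair by $e_2/2$. Then slide it by $e_1$ while sliding its partner by $-e_1$. Finally slide it by $-e_2/2$. Distances stay at least $1/2$, so all selected pairs are swapped in $O(1)$ moves.

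*Shuffle.* Fix a coordinate $t\ge2$. We display only coordinates $1$ and $t$, since the others do not change. The grid consists of the cube $\{0,\dots,\rho-1\}^m$ and its translate by $(\rho,0)$.

If a hyperplane $\langle\xi,y\rangle=\theta$ strictly separates the two cubes, then case (a) with
$$\psi(y)=\tfrac12\|y\|^2+\lambda\max(\langle\xi,y\rangle-\theta,\,0),\qquad\lambda\ge0,$$
translates the cube on the positive side by $\lambda\xi$. With $\xi=(1,0),(1,1),(0,1)$ in turn, the offset of the second cube changes as
$$(\rho,0)\to(2\rho,0)\to(3\rho,\rho)\to(3\rho,3\rho).$$
Symmetrically, three moves take the offset $(0,\rho)$ to $(3\rho,3\rho)$. Reversing them, we reach offset $(0,\rho)$ after six moves. The top binary digit of $y_1$ has now become a new top digit of $y_t$.

Write the resulting points as $(r,2q+b)$ with $b\in\{0,1\}$. The linear map $\mathrm{diag}(2,1/2)$ is a move of type (a), and takes them to $(2r,q+b/2)$. Slide the points with $b=1$ by $(1,-1/2)$, so that all points reach $(2r+b,q)$. During the first half of this slide, moving and stationary points differ by at least $1/4$ in coordinate $t$. During the second half, they differ by at least $1/2$ in coordinate $1$.

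The points fill $\Gamma$ again. List the digits of $y_1$ from lowest to highest, followed by those of $y_t$ from highest to lowest. We have shifted this list cyclically by one place, in $O(1)$ moves.

*Routing.* Identify $\Gamma$ with $\{0,1\}^K$, where $K=1+m\log_2\rho$. With $O(\log\rho)$ shuffles we can bring any digit to the lowest place of $y_1$. We can then exchange any pairs differing in that digit and undo the shuffles. By the theorem of Beneš [4], every permutation of $\{0,1\}^K$ is an efficiently computable product of $2K-1$ permutations that each affect only one digit. □

### 5.4 Rank four and above

It remains to place a long sequence of links in one matrix. Each layer of points carries two different potentials, one for each neighboring layer. We encode their difference as a small displacement in an extra coordinate, which also records the number of the layer.

**Lemma 5.4.** *For $d\ge4$, the hypothesis of Lemma 5.1 holds with $Z=O(N^{2/(d-2)}\log^4N)$ and $|E'|=O(N\log^2N)$.*

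*Proof.* Choose $\rho=\Theta(N^{1/m})$ so that $\Gamma$ splits into at least $2N$ blocks of shape $2\times\dots\times2$. Each block has at least four points.

*The two ends.* Give each vertex of $G$ its own block, and put its half-edges at distinct points of that block. Call this configuration $P_0$. Let $Y_0$ consist of the centers of these blocks. The expression $\frac12(\|y-y'\|^2-m/4)$ has the form (5). It is zero between a center and the points of its block, and at least one for other grid points. So it links each vertex to its half-edges.

In the same way, give each edge of $G$ a block and put its two half-edges there. This gives a second configuration, linked to a set $Y_{\rm end}$ with one center for each edge.

*The layers.* Extend the map between the two configurations to a permutation of $\Gamma$, apply Lemma 5.3, and discard unused labels. We get moves $P_0\to P_1\to\dots\to P_s$ ending at the second configuration, with $s=O(\log^2N)$. By adding an identity move we may assume that $s$ is odd. Perform every move forward, backward and forward again, to obtain the layers
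$$Y_0,\ P_0,\ (P_1,P_0),\ P_1,\ (P_2,P_1),\ P_2,\ \dots,\ P_s,\ Y_{\rm end}.$$
Number them $0,\dots,T$, where $T=3s+2$ is odd.

Each point has a potential $\beta$ from the preceding link and a potential $\alpha$ from the following one. On the first and last layers, set the missing potential equal to the other. On the layers in parentheses the two potentials agree, because both come from the same move. Therefore:

$$\text{of any two consecutive layers, at least one has }\alpha\equiv\beta.\tag{6}$$

*The extra coordinate.* Let $\Lambda=C\rho$ for a large constant $C$. For a point $y$ in layer $t$, define
$$\sigma=\frac{\beta-\alpha}{2\Lambda},\qquad \hat y=(y,\ \Lambda t+\sigma),\qquad h=\frac{\alpha+\beta}2+\Lambda t\sigma+\Lambda^2\Big(\frac{t^2}2-\frac14\Big).$$
Use primes for a point $y'$ in layer $t+\Delta$, where $\Delta\ge1$. Expanding gives

$$h+h'-\langle\hat y,\hat y'\rangle=\frac{\Lambda^2}2(\Delta^2-1)+\frac{\alpha+\beta+\alpha'+\beta'}2+\Lambda\Delta(\sigma'-\sigma)-\langle y,y'\rangle-\sigma\sigma'.\tag{7}$$

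For $\Delta=1$ we have $\sigma\sigma'=0$ by (6). Then (7) equals $\alpha+\beta'-\langle y,y'\rangle$, which is exactly the quantity in (5). For $\Delta\ge3$, (7) is at least
$$\tfrac12\Lambda^2(\Delta^2-1)-O(\Delta\rho^2)\ge1,$$
provided $C$ is large enough.

*The graph.* Let the points of even layers be the vertices of $G'$. Each point of an odd layer is incident to exactly two of them, and we regard it as an edge joining the two. Then $G'$ is $G$ with each edge replaced by a path of odd length $T$. Hence
$$\tau(G')=\tau(G)+|E(G)|(T-1)/2,\qquad |E'|=O(NT).$$

Give an edge $y$ the point $\hat y\in\mathbb Q^{d-1}$, and give a vertex $y'$ the function $x\mapsto\langle\hat y',x\rangle-h'$. The left side of (7) is symmetric in the two points, and their layers differ by an odd number. So at $\hat y$ the two incident functions equal $h$, and all others are at most $h-1/64$. This is a realization with scale $O(\Lambda^2T^2)$. □

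**Theorem 5.5.** *Assume ETH, and fix $d\ge3$ and $\gamma<\gamma_d$. No algorithm finds a $(1-\epsilon)$-approximation to (2) in time $2^{O(\epsilon^{-\gamma})}$ times a polynomial in the input length. This holds even for $S=XX^T$ with $X\in\mathbb Q_{\ge0}^{n\times d}$.*

*Proof.* By (4) and Lemmas 5.2 and 5.4, we may take $1/\epsilon=O(N^{1/\gamma_d}\log^6N)$. Such an algorithm would solve the gap problem in time $2^{N^{\gamma/\gamma_d+o(1)}}$. □

### 5.5 The best ratio in polynomial time

For every $\theta<1/\gamma_d$, Theorem 4.5 achieves the ratio $1-(\log n)^{-\theta}$ in time $O(n)$. For $\theta>1/\gamma_d$, no polynomial-time algorithm achieves this ratio under ETH. Otherwise we could pad any input with zero vectors until $\log n\ge\epsilon^{-1/\theta}$, contradicting Theorem 5.5. The optimal ratio is therefore
$$1-(\log n)^{-1/\gamma_d+o(1)}.$$

Standard net and coding arguments show how fast the rank can grow before the advantage over greedy is lost.

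**Proposition 5.6.** *For each fixed $0<\epsilon<1/e$ there are $c_1,c_2>0$ such that rank at most $c_1\log\log n$ admits a polynomial-time $(1-\epsilon)$-approximation, while under ETH rank at most $c_2\log\log n$ admits no polynomial-time $(1-1/e+\epsilon)$-approximation.*

*Proof.* Drop zero rows, put $z_i=\max_jS_{ij}$, and give the column space the norm $\max_i|s_i|/z_i$. A maximal $\delta$-separated set of columns has size at most $(3/\delta)^d$. Restricting solutions to it loses at most $\delta\sum_iz_i$. If $k\ge(3/\epsilon)^d$, output such a set for $\delta=\epsilon$. Otherwise take $\delta=\epsilon/(d2^d)$ and try all its subsets of size at most $k$. This suffices because Lemma 2.1 gives $\sum_iz_i\le d2^d\,\mathrm{OPT}$. The time is $2^{2^{O(d)}}n^{O(1)}$.

For the lower bound, Feige [11] shows that it is NP-hard to distinguish set systems in which $k$ sets cover all $N$ elements from those in which any $k$ sets cover at most $(1-1/e+\epsilon/3)N$. The sets in his reduction have size at most a constant $D$ depending on $\epsilon$.

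Greedily assign to the elements words of length $O(\log N)$ over a constant alphabet, any two agreeing in at most an $\epsilon/(3D)$ fraction of positions. Let $S_{ij}$ be the sum, over elements $i'$ of set $j$, of the fraction of positions in which $i$ and $i'$ agree. This matrix has rank $O(\log N)$, and each entry exceeds that of the incidence matrix by between $0$ and $\epsilon/3$. So a $(1-1/e+\epsilon)$-approximation separates the two cases.

Under ETH this cannot be done in time $2^{O(N^a)}$, for some $a>0$. Padding with zeros to size $n=2^{\lceil N^a\rceil}$ completes the proof. □

## 6 Concluding Remarks

For every fixed rank $d\ge3$ we have determined, under ETH, the exponent that governs the cost of approximating exemplar selection. Low rank does improve the attainable guarantee, as suggested in [15]. The ratio tends to one in linear time, at a rate that no polynomial-time algorithm can substantially improve.

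These are results about worst-case complexity, and the enumeration in Algorithm 1 is not meant to compete with greedy methods in practice. The upper and lower bounds agree on the power of $1/\epsilon$ but leave lower-order factors in the exponent open. The hard feature vectors also have unequal norms, so the exponent for cosine similarity may be smaller.
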